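# Convergence of the Ben-Israel Iteration in the Critical Case

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

A system of $m$ equations in $n$ unknowns,

$$f(x)=0, \tag{1}$$

may have no solution, and its Jacobian $J(x)$ may be rectangular or of deficient rank. The iteration

$$x_{p+1}=x_p-J^+(x_p)f(x_p)\qquad(p=0,1,\dots) \tag{2}$$

of Ben-Israel [1], also known as the Gauss–Newton method, is defined in all these cases. Its fixed points are the stationary points of $\|f\|^2$, that is, the solutions of

$$J^*(x)f(x)=0. \tag{3}$$

Theorem 1 of [1] assumes, on a ball of radius $r$ about $x_0$, a bound $M\|u-v\|$ for the linearization error and the inequality

$$\|(J^+(v)-J^+(u))f(u)\|\le N\|u-v\|\qquad(u-v\in R(J^*(v))). \tag{4}$$

It gives convergence if $M\|J^+\|+N\le k<1$ and $\|J^+(x_0)\|\,\|f(x_0)\|<(1-k)r$.

Boggs [2] studied (2) by Lyapunov's method, and point estimates for analytic $f$ are due to Dedieu and Shub [3] and Dedieu and Kim [4]. The semilocal theory was developed by Deuflhard and Heindl [5], Häussler [6], Hu, Shen and Li [7], Argyros and Hilout [8], and Gonçalves and Oliveira [9]. These authors put Lipschitz or majorant conditions on $J$ and replace (4) by

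$$\|J^+(u)\,(I-J(v)J^+(v))f(v)\|\le N\|u-v\|. \tag{5}$$

They all require $N<1$, and the admissible first step shrinks to zero as $N\to1$. In [9, Theorem 14], for example, it is of order $(1-N)^2$.

This restriction has a geometric meaning. At a stationary point, (4) and (5) bound the absolute values of two curvatures $\lambda_-\le\lambda_+$ of the image of $f$ (see [10], and (7) below). At a local minimum $\lambda_-\ge-1$, with equality exactly when the Hessian of $\|f\|^2$ is singular on $R(J^*)$. Thus $N<1$ excludes every such degenerate minimum. For analytic $f$, descent methods can be treated at these points by the Łojasiewicz inequality [11]. For smooth $f$ that tool is not available, since even convex functions can violate every inequality of that type [12].

In this paper the critical case is treated for maps with a Lipschitz Jacobian of constant rank. We assume only that

$$\lambda_-\ge-1-C\|J^+f\|,\qquad \lambda_+\le\kappa+C\|J^+f\|,$$

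and that $x_0$ is close to a stationary point. The closeness can also be certified from values of $\|f\|$ near $x_0$. If $\kappa<1$, the sequence (2) then has finite length and converges to a local least squares solution. For any $\kappa\ge0$ the same holds with a fixed step size $\theta<2/(1+\kappa)$ (Theorem 1).

In particular, under (4) or (5) with $N\le1$, every fixed $\theta\in(0,1)$ gives convergence from a region whose size does not depend on $N$ (Corollary 1). Both thresholds are sharp (Theorem 2). The bound on $\theta$ cannot be relaxed, and $C\|J^+f\|$ cannot be replaced by $\omega(\|J^+f\|)$ for any $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, even for $C^\infty$ maps at a global minimum.

No contraction is available in this case. We use instead the method by which Manselli and Pucci [13] bounded the length of descent curves of quasiconvex functions, as developed in [14, 15].

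## NOTATIONS

$E^k$ is real Euclidean $k$-space. Complex systems are included by separating real and imaginary parts, which does not alter (2). Matrices carry the spectral norm. The symbols $A^*$, $A^+$, $R(A)$, $N(A)$ stand for the transpose, Moore–Penrose inverse, range and null space of $A$.

The function $f$ is differentiable on the open ball $S=S(x_0,r)\subset E^n$ and has values in $E^m$. Our standing hypothesis is that, for all $u,v,x\in S$,

$$\|J(u)-J(v)\|\le L\|u-v\|,\qquad \|J^+(x)\|\le B,\qquad 0<\|J(x)\|\le\Gamma. \tag{6}$$

The nonzero singular values of $J$ are then at least $1/B$, so $J$ has a constant rank $q\ge1$ on $S$. We put

$$\chi=B\Gamma\ge1,\qquad P=JJ^+,\qquad Q=J^+J,$$

$$d=J^+f,\qquad f^\perp=(I-P)f,\qquad \varphi=\tfrac12\|f\|^2 .$$

By Rademacher's theorem $J$ is differentiable almost everywhere. At such a point $x$ the second derivative $f''[h,h']$ is a symmetric bilinear map of norm at most $L$. We let $\lambda_-(x)$ and $\lambda_+(x)$ be the minimum and the maximum of

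$$\frac{(f^\perp(x),\,f''(x)[h,h])}{\|J(x)h\|^2},\qquad 0\ne h\in R(J^*(x)). \tag{7}$$

## RESULTS

**THEOREM 1.** *For every integer $q\ge1$ and every $\gamma\in(0,1]$ there is a constant $A(q,\gamma)$ with the following property. Let $f$ satisfy (6) with rank $q$, and let $C,\kappa\ge0$ be such that*

$$\lambda_-(x)\ge-1-C\|d(x)\|,\qquad \lambda_+(x)\le\kappa+C\|d(x)\| \tag{8}$$

*for almost all $x\in S$. Put $K=A(q,\gamma)\chi^4$ and $\rho=\min\{r,\,1/(BL+C)\}$. Suppose that, for some $\delta$ with $0<\delta\le\rho/K^2$, one of the following holds:*

*(i) equation (3) has a solution within distance $\delta$ of $x_0$;*

*(ii) $\|f(x_0+h)\|\ge\|f(x_0)\|$ for all $h\in R(J^*(x_0))$ with $\|h\|=\delta$.*

*Then every sequence*

$$x_{p+1}=x_p-\theta_p\,(J^+(x_p)f(x_p)+e_p) \tag{9}$$

*with*

$$\gamma\le(1+\kappa)\theta_p\le2-\gamma,\qquad \|e_p\|\le\|d(x_p)\|/K \tag{10}$$

*remains in the closed ball $U$ of radius $\rho/K$ about $x_0$, and*

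$$\sum_{p=0}^\infty\|x_{p+1}-x_p\|\le K\delta .$$

*Its limit $x_*$ solves (3) and minimizes $\|f\|$ on $U$, and $\|f(x_p)\|^2-\|f(x_*)\|^2=o(1/p)$.*

*In particular, if $\kappa<1$, all this holds for the sequence (2), with $\gamma=1-\kappa$.*

Multiplying $f$ by $B$ changes neither $d$ nor $\lambda_\pm$, and it replaces $B,L,\Gamma$ by $1,BL,\chi$. In Lemma 1 and in the proof of Theorem 1 we therefore take $B=1$. Since $\nabla\varphi=J^*f$, we then have

$$\|h\|\le\|Jh\|\quad(h\in R(J^*)),\qquad \|d\|\le\|Pf\|\le\|\nabla\varphi\|. \tag{11}$$

The proof needs three lemmas.

**LEMMA 1.** *Assume (6) with $B=1$, and (8). Put $\Lambda=\chi^2C+L$. Then, almost everywhere in $S$ and for all $h\in E^n$,*

$$-\Lambda\|\nabla\varphi\|\,\|h\|^2\le\nabla^2\varphi[h,h]\le(1+\kappa)\|Jh\|^2+\Lambda\|\nabla\varphi\|\,\|h\|^2. \tag{12}$$

PROOF. Let $J$ be differentiable at $x$, and let $h\in N(J(x))$. From $J(u)=J(u)J^+(u)J(u)$ we obtain

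$$(I-P(x))J(u)h=(I-P(x))\,(J(u)-J(x))\,J^+(u)\,(J(u)-J(x))\,h .$$

The right side is $O(\|u-x\|^2)$. Hence $(f^\perp,f''[h,h'])=0$ at $x$ for every $h'$. For arbitrary $h\in E^n$ it follows that

$$\nabla^2\varphi[h,h]=\|Jh\|^2+(f^\perp,f''[Qh,Qh])+(Pf,f''[h,h]). \tag{13}$$

Apply (8) to $Qh$, noting that $JQh=Jh$, and use (11). Q.E.D.

The lower bound in (12) cannot simply be integrated along a segment, because the gradient in the middle of the segment may be much larger than at its ends. We integrate along a curve that is bent by the gradient. The resulting inequality is a homogeneous form of the one associated with Poliquin's primal lower-nice functions [16].

**LEMMA 2.** *Let $\varphi$ have a locally Lipschitz gradient on an open set, and let $\nabla^2\varphi\ge-\Lambda\|\nabla\varphi\|I$ almost everywhere there. Let $2\Lambda\|u-v\|\le1$, and suppose that the open set contains the set $V$ of points at distance at most $\|u-v\|/4$ from the segment $[v,u]$. Then*

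$$\varphi(u)\ge\varphi(v)+(\nabla\varphi(v),u-v)-2\Lambda\|\nabla\varphi(v)\|\,\|u-v\|^2. \tag{14}$$

PROOF. Put $\ell=\|u-v\|$ and $a=4\Lambda\ell^2\le2\ell$, and fix $\eta>0$. Mollification gives a smooth function $\psi$ such that, on the compact convex set $V$,

$$|\psi-\varphi|\le\eta,\qquad\|\nabla\psi-\nabla\varphi\|\le\eta,\qquad\nabla^2\psi\ge-\Lambda(\|\nabla\psi\|+\eta)I .$$

The continuous field $\nu=\nabla\psi/(\|\nabla\psi\|+\eta)$ satisfies $\|\nu\|\le1$ and $(\nabla\psi,\nu)\ge\|\nabla\psi\|-\eta$.

Let $G(t,s)=\min(s,t)(1-\max(s,t))$. Then $\int_0^1G\,ds\le\frac18$ and $\int_0^1|\partial_tG|\,ds\le\frac12$. The operator that sends a curve $\zeta$ to the curve

$$t\mapsto v+t(u-v)-a\int_0^1G(t,s)\,\nu(\zeta(s))\,ds$$

is continuous and compact. Since $a/8\le\ell/4$, it maps the set of continuous curves $[0,1]\to V$ into itself. By Schauder's theorem it has a fixed point $\zeta$, and

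$$\zeta(0)=v,\qquad\zeta(1)=u,\qquad\zeta''=a\,\nu(\zeta),\qquad\|\zeta'-(u-v)\|\le a/2 .$$

In particular $\|\zeta'\|\le2\ell$, and so

$$(\psi\circ\zeta)''\ge-4\Lambda\ell^2(\|\nabla\psi\|+\eta)+a(\|\nabla\psi\|-\eta)=-2a\eta .$$

Taylor's formula now gives

$$\psi(u)\ge\psi(v)+(\nabla\psi(v),u-v)-\tfrac a2\|\nabla\psi(v)\|-a\eta .$$

Let $\eta\to0$. Q.E.D.

The next lemma bounds the length of a polygon by its chord. The use of Carathéodory's theorem and of a finite net of directions follows Daniilidis, Deville and Durand-Cartagena [14]. Short-step gradient descent on convex functions was treated by related means in [15]. Here the steps may overshoot, and an error proportional to the length itself must be absorbed.

**LEMMA 3.** *For $q\ge1$ and $0<c\le1$ put*

$$b=\frac{c^2}{24\sqrt q},\qquad K_0=\frac{12}{bc^2}\Big(\frac5b\Big)^q,\qquad\varepsilon_0=\frac{c^4}{1000\,qK_0^2}.$$

*Let $\xi_0,\dots,\xi_p$ lie in a Euclidean space of dimension $q$. Write*

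$$\sigma_i=\xi_{i+1}-\xi_i,\qquad D_{ij}=\|\xi_j-\xi_i\|,\qquad T_{ij}=\sum_{i\le k<j}\|\sigma_k\| .$$

*If*

$$(\sigma_i,\xi_j-\xi_i)\ge c\sum_{i\le k<j}\|\sigma_k\|^2-\varepsilon_0\|\sigma_i\|T_{ij}\qquad(0\le i<j\le p), \tag{15}$$

*then $T_{0p}\le K_0D_{0p}$.*

PROOF. We use induction on $p$, the cases $p\le1$ being trivial. If some $\sigma_i$ vanishes, then by (15) so do all later ones, and the induction hypothesis applies. So let all $\sigma_i\ne0$, and write $T=T_{0p}$, $D=D_{0p}$.

We first prove the weaker estimate

$$T_{ij}\le(6K_0/c)\,D_{ij}\qquad(0\le i<j\le p). \tag{16}$$

For $(i,j)\ne(0,p)$ it follows from the induction hypothesis. Let $\mu=\max_k\|\sigma_k\|$. By (15) for the pair $(0,p)$ we have $c\mu\le D+\varepsilon_0T$. Hence

$$T\le K_0(D+\mu)+\mu\le K_0D+(2K_0/c)(D+\varepsilon_0T)\le3K_0D/c+T/2,$$

which proves (16).

Put $\tau=\varepsilon_0(6K_0/c)^2\le c^2/(24q)$. By (16), $\varepsilon_0T_{ij}\le\tau D_{ij}$. Thus (15) yields

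$$c\sum_{i\le k<j}\|\sigma_k\|^2\le2\|\sigma_i\|D_{ij},\qquad c\|\sigma_i\|\le2D_{ij}. \tag{17}$$

For $k<l$ we have, again by (15),

$$D_{k+1,l}^2-D_{kl}^2=\|\sigma_k\|^2-2(\sigma_k,\xi_l-\xi_k)\le\|\sigma_k\|^2+2\varepsilon_0\|\sigma_k\|T_{kl}.$$

Summation gives

$$D_{jl}^2-D_{il}^2\le\sum_{i\le k<j}\|\sigma_k\|^2+2\varepsilon_0T_{ij}T_{il}\qquad(i<j\le l). \tag{18}$$

Take $i=0$ and $l=p$. By (16) and (17), $D_{jp}^2\le(1+4/c^2+2\tau)D^2$. Therefore

$$D_{jp}\le3D/c\qquad(0\le j\le p). \tag{19}$$

Now fix $i<p$, and put $u_j=(\xi_j-\xi_i)/D_{ij}$ for $j>i$. Call $j$ *far* if $D_{ij}\ge2\|\sigma_i\|/c$, and *near* otherwise. If $j$ is far and $l>j$, then (16)–(18) give

$$D_{jl}^2-D_{il}^2\le D_{ij}^2+2\tau D_{ij}D_{il}.$$

By the law of cosines this says that $(u_j,u_l)\ge-\tau$. Moreover, (15) gives

$$(u_{i+1},u_j)\ge c\|\sigma_i\|/D_{ij}-\tau .$$

The right side is at least $-\tau$ for every $j$, and at least $c^2/2-\tau$ for near $j$.

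Let $v$ lie in the convex hull of the $u_j$. Write $v$ as a convex combination of at most $q+1$ of them, and let $\beta$ be the total weight of the near indices. The far part of the combination has squared norm at least

$$(1-\beta)^2\Big(\frac1{q+1}-\tau\Big)\ge\frac{(1-\beta)^2}{4q}.$$

If $\beta\le1/(6\sqrt q)$, then

$$\|v\|\ge\frac{1-\beta}{2\sqrt q}-\beta\ge\frac1{4\sqrt q}\ge b .$$

Otherwise $\|v\|\ge(u_{i+1},v)\ge\beta c^2/2-\tau\ge b$. Normalizing the point of the hull nearest to the origin, we obtain a unit vector whose inner product with every $u_j$ is at least $b$.

Fix a $(b/2)$-net of the unit sphere with at most $(5/b)^q$ elements. By what was just shown and by (17), for each $i<p$ there is an element $n_i$ of the net such that

$$(n_i,\xi_j-\xi_i)\ge\tfrac b2D_{ij}\ge\tfrac{bc}4\|\sigma_i\|\qquad\text{for all }j>i .$$

Let $i_1<\dots<i_t$ be the indices to which one and the same element is assigned, and put $i_{t+1}=p$. Adding the inequalities for the pairs $(i_s,i_{s+1})$ and using (19), we get

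$$\tfrac{bc}4\sum_{s=1}^t\|\sigma_{i_s}\|\le D_{i_1p}\le3D/c .$$

Summation over the net gives $T\le K_0D$. Q.E.D.

PROOF OF THEOREM 1. Take $K_0$ and $\varepsilon_0$ from Lemma 3 with $c=\gamma^2/32$, and let $A(q,\gamma)=64/\varepsilon_0$. Put

$$R=\rho/K,\qquad\varepsilon=\chi^2/K,\qquad H=56K_0\chi/\gamma .$$

Then

$$LR\le\Lambda R\le\varepsilon,\qquad\chi^2\varepsilon=\varepsilon_0/64\le\gamma/120,\qquad17\chi^2H\delta\le K\delta\le R . \tag{20}$$

Since also $2R<r$, Lemmas 1 and 2 show that (14) holds for all $u,v\in U$. A bound on $\nabla^2\varphi$ valid almost everywhere in $U$ gives the usual Taylor estimates along every segment in $U$, by Fubini's theorem and continuity. We write $J_p,d_p,\varphi_p$ for the values at $x_p$.

*Step 1: a stationary point.* We show that (ii) implies (i). Under (ii), the minimum of $\varphi$ on the disc $\{x_0+h:h\in R(J_0^*),\ \|h\|\le\delta\}$ is attained at a relatively interior point $z$. The vector $g=\nabla\varphi(z)$ then satisfies $J_0g=0$. It also lies in $R(J^*(z))$, so by (11)

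$$\|g\|\le\|(J(z)-J_0)g\|\le\varepsilon\|g\| .$$

Hence $g=0$.

In either case, then, there is a point $z$ with $\|z-x_0\|\le\delta$ and $\nabla\varphi(z)=0$. By (14) it minimizes $\varphi$ on $U$. Let $G=\max_U\|\nabla\varphi\|$. By (12), $G\le2R((1+\kappa)\chi^2+\Lambda G)$, whence

$$\Lambda G\le4(1+\kappa)\chi^2\varepsilon . \tag{21}$$

Consequently $\|\nabla^2\varphi\|\le2(1+\kappa)\chi^2$ almost everywhere in $U$, and

$$\|\nabla\varphi(x)\|\le2(1+\kappa)\chi^2\|x-z\|\quad(x\in U),\qquad\varphi_0-\varphi(z)\le(1+\kappa)\chi^2\delta^2. \tag{22}$$

*Step 2: one step of the iteration.* Let $x_p\in U$, and put

$$s_p=x_{p+1}-x_p,\qquad\sigma_p=J_0s_p,\qquad y_p=-\theta_pJ_pd_p,\qquad t_p=\|y_p\| .$$

Then $\theta_p\nabla\varphi(x_p)=-J_p^*y_p$ and $\theta_p\|d_p\|\le t_p$. For every $x\in U$,

$$\|J(x)s_p-y_p\|\le\theta_p\|(J(x)-J_p)d_p\|+\theta_p\|J(x)e_p\|\le3\chi\varepsilon\,t_p. \tag{23}$$

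From (10), (11), (22) and (23) we obtain

$$\tfrac12t_p\le\|\sigma_p\|\le2t_p,\qquad\|s_p\|\le2t_p\le4\|\sigma_p\|,\qquad t_p\le4\chi^2\|x_p-z\|. \tag{24}$$

Suppose that also $x_{p+1}\in U$. By (23),

$$\theta_p(\nabla\varphi(x_p),s_p)=-(y_p,J_ps_p)\le-(1-3\chi\varepsilon)t_p^2 .$$

By (12), (21) and (23), almost everywhere in $U$,

$$\nabla^2\varphi[s_p,s_p]\le(1+\kappa)\big((1+3\chi\varepsilon)^2+16\chi^2\varepsilon\big)t_p^2\le(1+\kappa)(1+24\chi^2\varepsilon)t_p^2 .$$

Since $1/(2-\gamma)-1/2\ge\gamma/4$, it follows from (10) and (20) that

$$\varphi_p-\varphi_{p+1}\ge(1+\kappa)\Big(\frac\gamma4-15\chi^2\varepsilon\Big)t_p^2\ge\frac{(1+\kappa)\gamma}{32}\|\sigma_p\|^2. \tag{25}$$

*Step 3: the direction of the step.* Let $x_p,u\in U$ and $h=u-x_p$. Multiply (14), with $v=x_p$, by $\theta_p$. As $\Lambda\|h\|\le2\varepsilon$, we get

$$(y_p,J_ph)\ge\theta_p(\varphi_p-\varphi(u))-4\chi\varepsilon\,t_p\|h\| .$$

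By (20) and (23),

$$|(\sigma_p,J_0h)-(y_p,J_ph)|\le(3\chi^2+1)\varepsilon\,t_p\|h\| .$$

The two errors add up to at most $8\chi^2\varepsilon t_p\|h\|\le\frac14\varepsilon_0\|\sigma_p\|\,\|h\|$. Therefore

$$(\sigma_p,J_0(u-x_p))\ge\theta_p(\varphi_p-\varphi(u))-\tfrac14\varepsilon_0\|\sigma_p\|\,\|u-x_p\|. \tag{26}$$

*Step 4: the sequence remains in $U$.* Suppose that $x_0,\dots,x_p\in U$. The points $\xi_i=J_0x_i$ lie in the $q$-dimensional space $R(J_0)$, and $\|x_j-x_i\|\le4T_{ij}$ by (24). Apply (26) at $x_i$ with $u=x_j$, and use (25) and $(1+\kappa)\theta_i\ge\gamma$. The result is (15). With $T=T_{0p}$, Lemma 3 gives

$$T\le K_0\|\xi_p-\xi_0\|\le K_0(\chi\delta+\|\xi_p-J_0z\|). \tag{27}$$

Next apply (26) at $x_i$ with $u=z$. Since $\varphi_i\ge\varphi(z)$ and $\|z-x_i\|\le\delta+4T$,

$$\|\xi_{i+1}-J_0z\|^2-\|\xi_i-J_0z\|^2\le\|\sigma_i\|^2+\tfrac12\varepsilon_0\|\sigma_i\|(\delta+4T).$$

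By (22) and (25), $\sum_{i<p}\|\sigma_i\|^2\le32\chi^2\delta^2/\gamma$. Summing over $i<p$, we find

$$\|\xi_p-J_0z\|^2\le\frac{36\chi^2\delta^2}\gamma+\frac52\varepsilon_0T^2\le\Big(\frac{6\chi\delta}\gamma+\frac T{2K_0}\Big)^2 .$$

With (27) this gives $T\le14K_0\chi\delta/\gamma$, and so

$$\sum_{i<p}\|s_i\|\le H\delta. \tag{28}$$

Finally, (24) and (20) show that

$$\|x_{p+1}-x_0\|\le H\delta+8\chi^2(H+1)\delta\le17\chi^2H\delta\le R .$$

By induction the whole sequence lies in $U$, and (28) holds for every $p$.

*Step 5: the limit.* By (28) the sequence has length at most $H\delta\le K\delta$, and it converges to some $x_*\in U$. Since $\|\nabla\varphi(x_p)\|\le\chi(1+\kappa)t_p/\gamma$, the series $\sum\|\nabla\varphi(x_p)\|$ converges. Thus $x_*$ solves (3), and by (14) it minimizes $\varphi$ on $U$.

Again by (14), $\varphi_p-\varphi(x_*)\le4R\|\nabla\varphi(x_p)\|$. The nonnegative numbers $\varphi_p-\varphi(x_*)$ are therefore summable. By (25) they are nonincreasing, so they are $o(1/p)$. Q.E.D.

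REMARKS. (a) The constant $K$ depends on the rank $q$, but not otherwise on $m$ or $n$. It does not depend on the size of the residual. It is large, with $A(q,\gamma)=(2q/\gamma)^{O(q)}$, and has not been optimized. When $N$ is well below $1$, the criteria of [5–9] are numerically much better. The gain in Theorem 1 is at and near the critical value, and in the one-sided form of (8).

(b) In [1], $J$ is only assumed continuous. For the complex differentiable maps considered there, $J$ is automatically Lipschitz on smaller balls. For real maps the Lipschitz condition is an additional assumption.

(c) Conditions (i) and (ii) take the place of the smallness condition on $f(x_0)$ in [1]. Under (8), smallness of the first step cannot serve this purpose (Example 3).

We now return to the hypotheses (4) and (5).

**COROLLARY 1.** *Let $f$ satisfy (6), and let either (4) or (5) hold in $S$ with $N\le1$. Then (8) holds with $\kappa=N$ and $C=BL$.*

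*Consequently, for each fixed $\theta\in(0,1)$, Theorem 1 applies to*

$$x_{p+1}=x_p-\theta J^+(x_p)f(x_p)$$

*with $\kappa=1$ and $\gamma=2\min\{\theta,1-\theta\}$. The constants $K$ and $\rho$ are then independent of $N$.*

PROOF. Let $J$ be differentiable at $x$, let $h\in R(J^*(x))$, and let $E=f''(x)[h,\cdot\,]$ be the derivative of $J$ in the direction $h$. As the rank is constant, the derivative of $J^+$ in that direction is given by the formula of Golub and Pereyra [17]:

$$Z=-J^+EJ^++J^+J^{+*}E^*(I-P)+(I-Q)E^*J^{+*}J^+ .$$

Define a linear operator $W$ on $R(J^*)$ by $Wh=J^+J^{+*}E^*f^\perp$. Then

$$QZf=Wh-J^+Ed,\qquad Zf^\perp=Wh .$$

Put $v=x$ and $u=x+th$, and let $t\to0$. Then (4) gives $\|Zf\|\le N\|h\|$, while (5) gives $\|Zf^\perp\|\le N\|h\|$. In both cases $\|W\|\le N+BL\|d\|$.

For $h,h'\in R(J^*)$ we have $(JWh,Jh')=(f^\perp,f''[h,h'])$. So $W$ is self-adjoint for the inner product $(Jh,Jh')$, and $\lambda_\pm$ are its extreme eigenvalues. Hence $|\lambda_\pm|\le N+BL\|d\|$. Q.E.D.

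The computations in [1] keep one Jacobian for several iterations. The error term in (9) covers this scheme.

**COROLLARY 2.** *Assume the hypotheses of Theorem 1 with $\kappa<1$ and $\gamma=1-\kappa$. Let $x_{p+1}$ be obtained from $v_0=x_p$ by any finite positive number of steps*

$$v_{j+1}=v_j-J^+(x_p)f(v_j).$$

*Then the conclusions of Theorem 1 hold for $\{x_p\}$.*

PROOF. Take $B=1$. In the induction of Step 4, the estimates (11), (22) and (28) give

$$\|d_p\|\le4\chi^2(H+1)\delta\le R/2 .$$

Hence $2L\|d_p\|\le1/K$. Since $v_j-x_p\in R(J_p^*)$,

$$v_{j+1}-x_p+d_p=-J_p^+\big[f(v_j)-f(x_p)-J_p(v_j-x_p)\big].$$

If $\|v_j-x_p\|\le2\|d_p\|$, then $v_j\in S$, and the right side has norm at most $2L\|d_p\|^2\le\|d_p\|/K$. By induction this holds for all $j$. The passage from $x_p$ to $x_{p+1}$ is thus a step (9), (10) with $\theta_p=1$. Q.E.D.

The next theorem shows that both thresholds in Theorem 1 are sharp. Its first part is a quantitative relative of the "Mexican hat" example in [11].

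**THEOREM 2.** *(a) Let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a $C^\infty$ map $f$ from the strip $\{(\xi,\eta):|\eta|<1/5\}$ into $E^4$, satisfying (6) there, such that*

$$\lambda_-\ge-1-\omega(\|d\|),\qquad\lambda_+\le0,$$

*and such that the origin is a global minimizer of $\|f\|$. Nevertheless, for every integer $j\ge2$, each sequence (9) with $x_0=(0,1/(2\pi j))$, $e_p=0$, $\theta_p\le2$ and $\inf\theta_p>0$ is unbounded. For every $N>1$, this map satisfies (4) on some ball about the origin.*

*(b) For every $\kappa\ge0$ there is an analytic map $f:(-1,1)\to E^2$ satisfying (6), and (8) with $C=0$, for which $d(x)=(1+\kappa)x$. If $(1+\kappa)\theta\ge2$, the iteration with step size $\theta$ converges from no point other than $0$.*

PROOF. (a) For $0<\eta<1/5$ put

$$w=\xi-1/\eta,\qquad g=\eta(2-\cos w).$$

Then $g_\xi=\eta\sin w$ and $g_\eta=2-\cos w+\eta^{-1}\sin w$, so that $g_\eta-\eta^{-2}g_\xi\ge1$. The second derivatives are

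$$g_{\xi\xi}=\eta\cos w,\qquad g_{\xi\eta}=\sin w+\eta^{-1}\cos w,\qquad g_{\eta\eta}=\eta^{-3}\cos w .$$

Hence

$$\eta\le g\le3\eta,\qquad\tfrac12\eta^2\le\|\nabla g\|\le2\eta^{-1},\qquad\|\nabla^2g\|\le2\eta^{-3}. \tag{29}$$

Let $\beta(t)=e^{-1/t}$ for $t>0$ and $\beta(t)=0$ otherwise. Define $\Psi$ by

$$\Psi(0)=0,\qquad\Psi'(t)=\sum_{i\ge1}a_i\,\beta(t-1/i),$$

where the $a_i$ are positive and summable. Then $\Psi$ is smooth and convex, it vanishes to infinite order at $0$, and $\Psi'>0$ on $(0,\infty)$.

Put $\varphi=1+\Psi(g)$ for $\eta>0$, and $\varphi=1$ for $\eta\le0$. Each derivative of $g$ is bounded by a power of $1/\eta$. Therefore $\varphi$ is $C^\infty$ on the strip, and the $C^2$ norm of $\varphi-1$ is at most a constant times $\sum a_i$.

On the interval $(1/(l+1),1/l]$ we have $\Psi'\le\sum_{i>l}a_i$. We may thus choose the $a_i$ so small that $\varphi-1$, $\nabla\varphi$ and $\nabla^2\varphi$ have norm at most $1/10$ and that, for $0<t\le1$,

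$$\Psi'(t)\le\tfrac12(t/3)^{10},\qquad\omega(s)\ge12(3/t)^5s\quad\text{whenever }0<s\le6\Psi'(t)/t. \tag{30}$$

Now define

$$f=\sqrt\varphi\,(\cos\xi,\ \sin\xi,\ \cos\eta,\ \sin\eta). \tag{31}$$

Then $\frac12\|f\|^2=\varphi$, which is least at the origin, and

$$J^*J=\varphi I+\nabla\varphi\,\nabla\varphi^*/(2\varphi).$$

So (6) holds with $B=1$ and $L=\Gamma=2$. Moreover $d=\alpha\nabla\varphi$, with a scalar function $\alpha\in[\frac12,1]$.

By (11) and (13), $\lambda_+\le0$. For $\eta\le0$ we have $d=0$ and $\lambda_\pm=-1$. For $\eta>0$, the convexity of $\Psi$ and (29) give $\nabla^2\varphi\ge-4\eta^{-5}\|\nabla\varphi\|I$. Hence, by (13),

$$\lambda_-\ge-1-12\eta^{-5}\|d\|\ge-1-12(3/g)^5\|d\| .$$

Since $0<\|d\|\le6\Psi'(g)/g$, it follows from (30) that $\lambda_-\ge-1-\omega(\|d\|)$.

We claim that the iteration preserves the set

$$\Omega_j=\{\eta>0,\ \ g\le1/10,\ \ |w+2\pi j|\le\pi/2\},$$

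which contains $x_0$. A step from a point of $\Omega_j$ equals $-\tau\nabla g$, where $0<\tau=\theta_p\alpha\Psi'(g)\le\eta^{10}$. Its length is at most $2\eta^9$. Along it, $\nabla^2g$ and $\nabla^2w$ have norm at most $3\eta^{-3}$.

By Taylor's formula, $g$ decreases by at least $\frac12\tau\|\nabla g\|^2$, and $w$ changes by

$$-\tau\big[(\eta+\eta^{-3})\sin w+\vartheta\big],\qquad|\vartheta|\le3\eta^{-2}+6\eta^5\le0.4\,\eta^{-3}.$$

This change is less than $\pi/4$ in absolute value. When $\pi/4\le|w+2\pi j|\le\pi/2$, its sign is opposite to that of $w+2\pi j$. The claim follows.

If the decreasing sequence $g(x_p)$ had a positive limit, then $\tau\|\nabla g\|^2$ would be bounded away from zero along the iteration, which is impossible. So $\eta\to0$ along the iteration, and $\xi=w+1/\eta\to\infty$.

Finally,

$$(J^+(v)-J^+(u))f(u)=J^+(v)(f(u)-f(v))-(d(u)-d(v)).$$

The derivative of $d$ vanishes at the origin. The right side is therefore $u-v+o(\|u-v\|)$ as $u,v\to0$, and (4) holds near the origin for any $N>1$.

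(b) Let $f(x)=(1+\kappa-\cos t,\ \sin t)$ with $t=2\arctan x$. Then

$$\|J\|=\frac2{1+x^2},\qquad\lambda_\pm=(1+\kappa)\cos t-1\in[-1,\kappa],$$

and

$$d=\tfrac12(1+\kappa)(1+x^2)\sin t=(1+\kappa)x .$$

Each step multiplies $x$ by $1-(1+\kappa)\theta$. Q.E.D.

REMARK. By (a), the bound $N\le1$ in Corollary 1 cannot be raised, even at a global minimum. By (b), the condition $\kappa<1$ for the undamped iteration (2) cannot be weakened to $\kappa\le1$.

## EXAMPLES

EXAMPLE 1. Let $f(x)=(x,\ 1-x^2/2)$ for $|x|<1$, so that $\|f\|^2=1+x^4/4$. Here

$$(J^+(v)-J^+(u))f(u)=\frac{u-v}{1+v^2}\Big(1-\frac{u^2(1-uv)}{2(1+u^2)}\Big).$$

Thus (4) holds with $N=1$, and with no smaller constant on any interval about $0$. On the other hand,

$$\lambda_\pm=-\frac{2+x^2}{2(1+x^2)^2}\in[-1,0).$$

So Theorem 1 applies to (2) near $0$, with $\kappa=C=0$. The iteration is

$$x_{p+1}=x_p-\frac{x_p^3}{2(1+x_p^2)},$$

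and $|x_p|\sim p^{-1/2}$ if $x_0\ne0$. No theorem that yields geometric convergence can cover this system.

EXAMPLE 2. Let $\psi\ge0$ be a convex $C^2$ function on $E^2$, with $\nabla^2\psi\le I$ near a minimizer $y_*$. Let $F$ be the map (31) with $\varphi=1+\psi$. Let $\Pi:E^n\to E^2$ be smooth and of rank $2$ at a point $z$ with $\Pi(z)=y_*$, and put $f=F\circ\Pi$.

Near $z$, the map $f$ satisfies (6) with $q=2$. The numbers $\lambda_\pm$ for $f$ at $x$ equal those for $F$ at $\Pi(x)$, because $f^\perp$ is orthogonal to the range of $F'$. Since $F'^*F'\ge I$, the identity (13) for $F$ shows that (8) holds with $\kappa=0$ and some $C$.

Hence (2) converges, with finite length, from every point sufficiently near $z$. The Jacobian is rank deficient when $n>2$, and $\|f\|^2$ need not be convex. For $\psi$ one may take a small multiple of the convex function of [12] that violates the Kurdyka–Łojasiewicz inequality.

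EXAMPLE 3. Let $f(x)=e^{ax}(\cos x,\ \sin x)$ for $|x|<1$, where $0<a\le1$. Then (6) holds with constants independent of $a$, and

$$\lambda_\pm=-\frac1{1+a^2},\qquad d=\frac a{1+a^2}.$$

So (8) holds with $\kappa=C=0$, and the first step is as small as we please. Yet (3) has no solution. Conditions (i) and (ii) therefore cannot be replaced by a bound on $\|J^+(x_0)f(x_0)\|$ in terms of the other constants of Theorem 1.
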